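# Checking Boundedness of Data-Centric Dynamic Systems: Reduction to the Core and a Classification without Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a data-centric dynamic system (DCDS), actions rewrite a relational database and import values from external services. The standard procedures for verifying first-order μ-calculus properties assume that the system is *state-bounded*, if services are nondeterministic, or *run-bounded*, if they are deterministic. Both properties are undecidable, and they are usually established through acyclicity conditions on a negation-free approximation. We study when they can be decided exactly.

We first show that the difficulty lies in the *core* of a system, the part of the data that is tested or flows into a test. For arbitrary first-order systems with a bounded core, boundedness is decidable. We then classify negation-free systems by the arities of their core relations and core services. With nondeterministic services, state-boundedness is decidable if the core has no services, or has only relations of arity at most one and services without arguments. It becomes undecidable when either arity is raised. In particular, it is undecidable for positive rules over binary relations that read one input per step, although such rules cannot test inequality and reachability of conjunctive queries is decidable for them. With deterministic services, run-boundedness is decidable if core services have no arguments, and undecidable with one unary service.

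## 1. Introduction

Data-centric dynamic systems describe a process together with the database on which it works. Bagheri Hariri, Calvanese, De Giacomo, Deutsch and Montali [2] showed that these infinite-state systems can be verified against first-order variants of the μ-calculus when their use of data is bounded. With deterministic services the bound is on the values of a run. With nondeterministic services it is on the values of a state. The second hypothesis also underlies results on artifact-centric multi-agent systems [4], the situation calculus [8], and the full first-order μ-calculus [6].

To apply these results one has to know that the system is bounded. Since this is undecidable, [2] passes to a *positive approximate*, which drops negation, guards and constraints, and tests it for weak acyclicity or generate-recall acyclicity. A follow-up paper [3] asks whether state-boundedness is decidable for some significant class. It proves undecidability for very limited systems over unary relations, and refines the sufficient conditions.

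Two questions remain. Can boundedness of the positive approximate itself be decided, so that the refinement of acyclicity conditions comes to an end? And which part of a system makes the problem hard?

The first question does not yield to the usual simulations. Suppose that a positive system only reads inputs, that is, its services have no arguments. Then identifying values never disables a rule, so the control flow cannot depend on how many values are stored. Nevertheless, we show that **state-boundedness is undecidable for positive systems with binary relations, no constants and one input** (Theorem 5.1). This holds both for a given initial database and for all initial databases. The reduction makes growth conditional on a recursive traversal of the stored values. The environment may repeat values and corrupt most of the traversal, but it cannot gain a value without building a long stack free of repetitions.

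For the second question, we split the positions of the schema into a *core*, which may influence tests, and a *payload*, which is only copied, combined and sent to services. The payload can grow even when the core does not. We show that **boundedness is decidable for every DCDS whose core is bounded**, with arbitrary first-order guards, filters and constraints (Theorems 4.2 and 5.4). We also decide state-boundedness of negation-free cores with unary relations and inputs (Theorem 5.5). Together with two simpler lower bounds, this classifies negation-free systems by arity under both semantics (Theorem 5.6).

Section 2 recalls the model and Section 3 defines the core. Sections 4 and 5 treat deterministic and nondeterministic services. Section 6 discusses consequences, Section 7 reviews related work, and Section 8 concludes. Proofs are in the appendix.

## 2. Data-Centric Dynamic Systems

### 2.1 Data and Process Layers

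Fix a countably infinite set of values. A DCDS $\mathcal S$ has a relational schema, a finite initial instance $I_0$, and finite sets of first-order constraints, of *services* with given arities, and of *actions*. An action $\alpha(\bar p)$ has a first-order *guard*, whose free variables are the parameters $\bar p$, and finitely many *effects*

$$q\wedge Q\rightsquigarrow R(\bar t).$$

The *body* consists of a possibly empty conjunction $q$ of relational atoms and a first-order *filter* $Q$, whose free variables occur in $q$ or $\bar p$. Each term of the *head* $R(\bar t)$ is a constant, a parameter, a variable of $q$, or a *call* $f(\bar u)$ of a service on such terms. Several heads after one body abbreviate several effects.

This is the model of [2], with unions split into separate effects and condition-action rules written as guards. Guards, constraints and bodies are assumed domain independent, so any quantification over the active domain is written out. We write $\mathrm{adom}(I)$ for the values in $I$. The set $C_0$ consists of $\mathrm{adom}(I_0)$ and the constants mentioned by $\mathcal S$, and we call all its elements constants.

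### 2.2 Semantics

A step from $I$ selects an action, parameters that satisfy its guard, and an *evaluation*, which assigns a value to every ground call. The successor consists of the heads of the action's effects, instantiated by all matches of their bodies in $I$, with the calls evaluated. It must satisfy the constraints. A fact persists only if some effect copies it.

A *run* is a sequence of steps from $I_0$, and a *state* is an instance on a run. With *nondeterministic* services every step has its own evaluation. With *deterministic* services one evaluation is used throughout the run. In either case different calls may return the same value.

## 3. Boundedness

A DCDS is *state-bounded* if, for some $b$, every state contains at most $b$ values. It is *run-bounded* if, for some $b$, every run contains at most $b$ values in total. As in [2], we study the first property for nondeterministic services and the second for deterministic ones.

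### 3.1 Classes of Systems

A DCDS is:

- *negation-free* if it has no constraints or filters and its guards are unions of conjunctive queries;
- *positive* if, moreover, it has no parameters and all guards are true;
- *test-free* if it is positive and no body contains a constant or two occurrences of a variable;
- *monadic* if all its relations have arity at most one.

Positive systems have the shape of the positive approximates of [2]. A service of arity zero is called *nullary*.

### 3.2 The Core

Let $K$ be a set of positions of the schema, and call the other positions *payload positions*. A *core service* is a service that occurs in some head at a position of $K$. The set $K$ is *closed* if the following hold.

1. In guards, filters and constraints, every payload position holds a variable that occurs once and is existentially quantified directly around its atom.
2. In the conjunction $q$ of an effect, every payload position holds a variable that is not a parameter and occurs nowhere else in the body. These are the *payload variables* of the effect.
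3. In a head, payload variables occur only at payload positions, and never as arguments of core services.

The set of all positions is closed, and so is the intersection of two closed sets. Hence there is a least closed set, and it is computable. The *core* of $\mathcal S$ is the DCDS obtained by deleting all positions outside this set. Its services are the core services.

**Example 3.1.** Let the action $\mathit{open}$ have the effect $\mathrm{true}\rightsquigarrow \mathit{Case}(\mathit{id}(),\mathit{text}())$. Let $\mathit{revise}(p)$ have the guard $\exists y\,\mathit{Case}(p,y)$ and the effects

$$\mathit{Case}(x,y)\rightsquigarrow \mathit{Case}(x,y),\qquad \mathit{Case}(p,y)\rightsquigarrow \mathit{Case}(p,\mathit{edit}(y)).$$

The core keeps only the first position of $\mathit{Case}$. From the empty instance it never holds more than one value. The whole system is not state-bounded, because revisions accumulate. It becomes state-bounded if the copying effect is removed.

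**Lemma 3.1.** *(a) Under both semantics, deleting the payload positions maps the runs of $\mathcal S$ onto the runs of its core. (b) Given $\mathcal S$ and $b$, it is decidable whether $b$ bounds all states under nondeterministic services, and whether $b$ bounds all runs under deterministic services.*

Thus a system with an unbounded core is unbounded, and the least bound of a bounded system can be computed. What is needed is a way to certify unboundedness.

## 4. Deterministic Services

### 4.1 Undecidability

A deterministic unary service can act as a successor function, and any collision among its iterates stops the supply of new values. A standard simulation therefore applies.

**Theorem 4.1.** *Run-boundedness is undecidable for positive monadic DCDSs with one unary deterministic service.*

### 4.2 Systems with a Bounded Core

A run-bounded core can be compiled into relation names, leaving finitely many test-free systems. For these, weak acyclicity becomes exact once it takes into account which relations are nonempty.

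**Theorem 4.2.** *There is an algorithm that, given a DCDS with deterministic services whose core is run-bounded, decides whether the DCDS is run-bounded. In particular, run-boundedness is decidable for DCDSs whose core services are nullary.*

## 5. Nondeterministic Services

### 5.1 Undecidability

Let $\mathcal S$ be positive with nullary services, and let $\eta$ be any map on values that fixes $C_0$. Applying $\eta$ to the service results of a run $I_0,I_1,\dots$ gives a run whose $t$-th state contains $\eta(I_t)$. Hence reachability of a Boolean conjunctive query can be decided using one value besides the constants. State-boundedness behaves differently.

**Theorem 5.1.** *From a deterministic two-counter machine $M$ one can compute a positive DCDS, with relations of arity at most two, no constants and one nullary nondeterministic service, such that:*

1. *if $M$ halts after $h$ steps, then from any initial instance with $n$ values, every state has at most $\max(n,h+1)+2$ values;*
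2. *if $M$ does not halt, then the system is state-unbounded from every initial instance.*

The system keeps a set $U$ of values. To add a value $z$ to $U$, the environment must push $z$ on a stack, and then push and pop every member of $U$ above it. Each push discards the set of values completed so far. Exactly those values may be pushed above the new one, and they survive only if they are completed again. Each level of the stack stores one configuration of $M$, with counters represented by pointers to lower levels.

The environment can push a value that is already completed. This may put a value on the stack twice and corrupt the simulation. However, such a push cannot enlarge the completed set, and its records are erased on return. The pushes that do enlarge the set must nest to depth $|U|$, and along them the simulation is exact.

If a service has an argument, unary relations suffice. Two values on which a service gives different answers in the same step must be different, and this allows the removal of one chosen value from a relation.

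**Theorem 5.2.** *State-boundedness is undecidable for positive monadic DCDSs with two constants and one unary nondeterministic service, even if every effect has at most one variable.*

### 5.2 Systems with a Bounded Core

Even for test-free systems, state-boundedness is not determined by the dataflow graph of [2].

**Example 5.1.** Start from $\{R(a)\}$, with one action whose effects are

$$R(x)\rightsquigarrow R(f(x)),\qquad R(x)\rightsquigarrow P(f(x)),\qquad P(x)\rightsquigarrow R(f(x)).$$

Every state contains one value, because the three calls coincide. If the last call becomes $g(x)$, the size of $R$ can follow the Fibonacci numbers. The two systems have the same dataflow graph.

**Theorem 5.3.** *State-boundedness is decidable for test-free DCDSs with nondeterministic services of any arity.*

A fact is derived by a tree, and many trees may derive the same fact. We show that unboundedness is always witnessed by derivations that have bounded width once subderivations are shared. For each width, a finite automaton recognizes when two derivations give the same result. Counting results then becomes a question about the ambiguity of an automaton.

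Compiling a bounded core into relation names extends this to first-order systems.

**Theorem 5.4.** *There is an algorithm that, given a DCDS with nondeterministic services whose core is state-bounded, decides whether the DCDS is state-bounded. In particular, state-boundedness is decidable for DCDSs without core services.*

### 5.3 Monadic Systems with Inputs

In a monadic system with nullary services, values of the same type move together, except for the few that are read as inputs. The number of values that can survive is then a maximum flow in a layered network.

**Theorem 5.5.** *State-boundedness is decidable for negation-free monadic DCDSs with nullary nondeterministic services.*

Let $\mathcal N(r,s)$ be the class of negation-free DCDSs whose core has relations of arity at most $r$ and services of arity at most $s$. The payload is unrestricted.

**Theorem 5.6.** *Let $r\ge1$ and $s\ge0$. With nondeterministic services, state-boundedness is decidable on $\mathcal N(r,s)$ if and only if $r=1$ and $s=0$. With deterministic services, run-boundedness is decidable on $\mathcal N(r,s)$ if and only if $s=0$. All the undecidable cases are already undecidable for positive systems.*

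## 6. Discussion

**Verification.** When one of our algorithms reports boundedness, Lemma 3.1 supplies the least bound, and the verification procedures of [2] apply. On the decidable classes, their hypothesis can therefore be checked without false alarms.

**Sufficient conditions.** A positive system has a test-free approximate: in each body, replace every constant, and all but one occurrence of each variable, by new variables. By monotonicity, each run is contained state by state in a run of the approximate. Theorems 4.2 and 5.3 thus give sufficient conditions for all positive systems. They subsume every sound condition that is preserved by this approximation. On the other hand, Theorem 5.1 shows that no decidable sufficient condition accepts all state-bounded positive systems.

**Size of the bounds.** Already in the class of Theorem 5.1, no computable function of the size of a bounded system bounds its states. Otherwise Lemma 3.1(b) would decide state-boundedness.

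**Complexity.** We establish decidability only. We do not determine the complexity of the decidable cases.

## 7. Related Work

**Boundedness of data-aware processes.** The two boundedness notions, their general undecidability and the acyclicity conditions come from [2]. The closest later work is [3], which connects state-boundedness with variants of Petri nets. Theorem 5.2 follows that route; its role here is to show that positive effects without parameters suffice. Theorem 5.1 needs a different argument, since its systems cannot remove a chosen value. Decidability for a given bound, as in Lemma 3.1(b), is standard; see also [8]. Sufficient conditions for specific artifact languages appear in [17], while [1] restricts runs instead of bounding states.

**The chase.** Weak acyclicity is due to [10]. Termination of the (semi-)oblivious chase on all instances is undecidable in general [11] and decidable for guarded rules [5]. The graph in Lemma B.1 is in the spirit of the exact acyclicity criteria for linear rules in [5]. Unlike the chase, a DCDS forgets facts and its service results may coincide. Theorem 5.2 holds even though all its effects are guarded.

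**Automata and counter systems.** Separating tested from transported data goes back to data independence [20]. Theorem 5.3 is a finite-valuedness result in the tradition of [18], and uses the standard device of counting least representatives. In Theorem 5.5, the passage from flows to minimum cuts and distance automata is taken from Colcombet, Fijalkow and Ohlmann [7]. Permitting growth only after an error-free simulation is an idea from reset nets and lossy counter machines [9, 15]. Theorem 5.1 adds the recursive traversal that forces such a simulation when values can be repeated. Theorem 4.1 is a routine argument of the kind used for program schemes [13].

## 8. Conclusions

Table 1 summarizes the classification.

| Core services | Core relations | State-boundedness (nondeterministic) | Run-boundedness (deterministic) |
|---|---|---|---|
| none | any arity | decidable† | decidable† |
| nullary | arity ≤ 1 | decidable | decidable† |
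| nullary | arity 2 or more | undecidable | decidable† |
| arity 1 or more | arity 1 or more | undecidable | undecidable |

*Table 1. Results for negation-free DCDSs. Entries marked † also hold with first-order guards, filters and constraints.*

For arbitrary systems, any method that establishes boundedness of the core now yields an exact answer for the whole system. We leave open the complexity of the decidable cases. We also leave open state-boundedness for positive systems whose bodies are single atoms with repeated variables or constants.

## Appendix A. Boundedness

### A.1 Cited Results and Conventions

A *two-counter machine* has transitions $(q,\mathit{op},q')$, where $\mathit{op}$ increments a counter, decrements a positive counter, or checks that a counter is zero. It is deterministic if at most one transition is enabled in each configuration. Its running time from $(q_0,0,0)$ is $h\in\mathbb N\cup\{\infty\}$. We may assume that its first step is a zero check. Then the counters are at most $d-1$ after $d\ge1$ steps.

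We use four known facts.

- **(F1)** It is undecidable whether a deterministic two-counter machine has $h<\infty$ [16].
- **(F2)** Consider nondeterministic finite-state machines with any number of counters, which can be incremented, decremented when positive, or reset to zero. It is undecidable whether such a machine reaches finitely many configurations [9].
- **(F3)** Given a finite automaton, possibly with parallel transitions, it is decidable whether the number of accepting paths per word is bounded [14, 19].
- **(F4)** Given a finite automaton with transition costs in $\mathbb N$, it is decidable whether the least cost of an accepting path is bounded over the accepted words [12].

In the proofs of Theorems 4.1 and 5.2 we describe positive systems as programs. Control locations are nullary relations. A command is an action that has its location and its test in the body of every effect. It sets the next location, performs simultaneous assignments, and copies the remaining data relations. For example, $A:=g(P\cap R)$ stands for $P(x)\wedge R(x)\rightsquigarrow A(g(x))$. If the location or the test does not hold, the database becomes empty and stays empty. This affects neither kind of boundedness.

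### A.2 Proof of Lemma 3.1

(a) Let $J$ be the projection of $I$ to the core positions. By condition 1 and domain independence, guards, filters and constraints depend only on $J$. In particular, legal parameters lie in $\mathrm{adom}(J)\cup C_0$. By condition 2, an assignment of the non-payload variables extends to a match of a body in $I$ exactly when it matches the projected body in $J$. By condition 3, the projected head depends only on this assignment. So, for each action, parameter choice and evaluation, the step is possible from $I$ exactly when it is possible from $J$, and it commutes with projection.

(b) Steps commute with permutations of the values that fix $C_0$. Up to these permutations, an instance has finitely many successors, which can be computed, and there are finitely many instances with at most $b$ values. Explore until $b$ is exceeded or nothing new appears. For deterministic services, also record the values seen and the results of the calls made. The arguments and results of these calls are seen values or constants, so the exploration is again finite. ∎

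## Appendix B. Deterministic Services

### B.1 Proof of Theorem 4.1

Given a deterministic two-counter machine, use a constant $0$, a service $g$, and unary relations $K_1,K_2,X,Y,\mathit{Seen}$. Initially $K_1=K_2=\mathit{Seen}=\{0\}$ and $X=Y=\emptyset$. Operations on counter $j$ are simulated as follows.

- *Increment:* $K_j:=g(K_j)$.
- *Zero check:* test $K_j(0)$.
- *Decrement:* set $X:=\{0\}$ and $Y:=\{g(0)\}$. Any number of times, test $Y\cap\mathit{Seen}\ne\emptyset$ and set $X:=Y$, $Y:=g(Y)$. Finally test $Y\cap K_j\neq\emptyset$ and set $K_j:=X$.

Every completed transition ends with $\mathit{Seen}:=\mathit{Seen}\cup g(\mathit{Seen})$.

All values of a run have the form $v_i=g^i(0)$. Suppose $h<\infty$. If $v_0,\dots,v_{h+1}$ are not distinct, there are at most $h+1$ such values.

If they are distinct, induction shows the following after $n\le h$ completed transitions. We have $\mathit{Seen}=\{v_0,\dots,v_n\}$ and $K_j=\{v_{c_j}\}$, where $c_j\le n$ is the true counter. During a decrement, $X=\{v_{i-1}\}$ and $Y=\{v_i\}$ with $1\le i\le n+1$. Hence only an enabled transition can be completed. So at most $h$ transitions are completed, and the run has at most $h+2$ values.

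If $h=\infty$, choose $g$ with all $v_i$ distinct. The faithful simulation then contains infinitely many values. Apply (F1). ∎

### B.2 Proof of Theorem 4.2

**Lemma B.1.** *Run-boundedness is decidable for test-free DCDSs with deterministic services.*

*Proof.* Call a run *free* if each call $f(\bar v)$ returns the formal term $f(\bar v)$. Bodies have no constants or repeated variables, so every match in the image of an instance under a map on values lifts to that instance. By induction, every run is the image of the free run with the same actions, under evaluation of terms. It suffices to consider free runs.

The *support* of a state is its set of nonempty relations. A support $N$ and an action $a$ determine the next support $Na$. Build a finite graph whose vertices are the pairs $(N,\pi)$, where $N$ is a reachable support and $\pi$ is a position of a relation in $N$. Add an edge from $(N,\pi)$ to $(Na,\pi')$ whenever some effect of $a$ has all its body relations in $N$ and has a variable at $\pi$ in the body that occurs at $\pi'$ in the head. The edge is *special* if the variable occurs there inside a call.

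Suppose a cycle contains a special edge. Reach the support of one of its vertices and follow the cycle forever. The other body atoms can always be matched, so terms of unbounded depth appear on this run.

Conversely, give constants depth $0$. Tracing a term of depth $d$ back through copies and deepest arguments gives a path with at least $d-1$ special edges. If no cycle contains a special edge, the depth is bounded, and only finitely many terms ever occur. ∎

**Grounding.** Let $D\supseteq C_0$ be finite. Consider a step of the core from $J$ to $J'$, both over $D$, with action $\alpha$ and parameters $\sigma$. Let $\eta$ be its evaluation of all calls of core services on $\mathrm{adom}(J)\cup C_0$, and assume that $\eta$ takes values in $D$.

We define a *grounded action* for these data. It uses a nullary relation $\mathit{At}_J$ for each $J$. It writes an atom $R(\bar c,\bar t)$, with core part $\bar c$ over $D$ and payload part $\bar t$, as $R_{\bar c}(\bar t)$. One of its effects is $\mathit{At}_J\rightsquigarrow\mathit{At}_{J'}$. It has a further effect for each effect of $\alpha$ and each match of the projected body in $J$, obtained as follows:

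1. substitute $\sigma$ and the match;
2. replace calls of core services by their values under $\eta$;
3. drop the filter and add $\mathit{At}_J$ to the body.

Step 2 is possible by condition 3 of Section 3.2. Only payload variables remain, so the action is test-free. By the proof of Lemma 3.1(a), it performs exactly the corresponding steps of $\mathcal S$ on an instance with projection $J$ and marker $\mathit{At}_J$. If the marker is absent, it empties the database for good.

*Proof of the theorem.* Compute a run bound for the core by Lemma 3.1(b). Core services are applied only to values at core positions and to constants. So we can compute a number that bounds, on every run of $\mathcal S$, the values at core positions together with the results of core services. Choose $D\supseteq C_0$ with that many additional values.

For each of the finitely many interpretations $\eta$ of the core services as functions on $D$, let $\mathcal S_\eta$ have all grounded actions that agree with $\eta$. Its initial instance is $I_0$, rewritten and marked. Up to renaming, every run of $\mathcal S$ corresponds to a run of some $\mathcal S_\eta$. Conversely, every run of $\mathcal S_\eta$ corresponds to a run of $\mathcal S$ until it becomes empty. Corresponding runs contain the same values outside $D$. Hence $\mathcal S$ is run-bounded exactly when all $\mathcal S_\eta$ are, and Lemma B.1 applies.

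If all core services are nullary, a run of the core contains only constants and one value per service. So the core is run-bounded. ∎

## Appendix C. Nondeterministic Services

### C.1 Proof of Theorem 5.1

**The system.** There are unary relations $\mathit{In}$, $\mathit{Top}$ and $\mathit{Done}$. There are also *record relations*: unary $\mathit{First}$ and $\mathit{St}_q$ for each state $q$ of $M$, and binary $\mathit{Par},\mathit{Anc},\mathit{Perm},K_1,K_2$. These stand for parent, ancestor, permission and the two counters. Their facts are *records*, and the first argument of a record is its *owner*.

Every action has the effect $\mathrm{true}\rightsquigarrow\mathit{In}(f())$. The action $\mathit{restart}$ also has

$$\begin{aligned}
\mathit{In}(p)&\rightsquigarrow \mathit{Top}(p),\mathit{First}(p),\mathit{Anc}(p,p),\mathit{St}_{q_0}(p),K_1(p,p),K_2(p,p),\\
\mathit{In}(p)\wedge\mathit{Done}(u)&\rightsquigarrow\mathit{Perm}(p,u),\\
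\mathit{In}(p)\wedge\mathit{Top}(u)&\rightsquigarrow\mathit{Perm}(p,u).
\end{aligned}$$

Let $\delta=(q,\mathit{op},q')$ be a transition on counter $j$, and let $k$ be the other counter. Put

$$\gamma=\mathit{In}(p)\wedge\mathit{Top}(z)\wedge\mathit{Perm}(z,p)\wedge\mathit{St}_q(z)\wedge K_j(z,x)\wedge K_k(z,y)\wedge\chi .$$

For an increment, $\chi=\mathit{Par}(x',x)$. For a decrement, $\chi=\mathit{Par}(x,x')$. For a zero check, $\chi=\mathit{First}(x)$ and $x'$ stands for $x$. The action $\mathit{push}_\delta$ has the following effects, where $R$ ranges over the record relations:

$$\begin{aligned}
\gamma&\rightsquigarrow\mathit{Top}(p),\mathit{Par}(p,z),\mathit{Anc}(p,p),\mathit{St}_{q'}(p),K_j(p,x'),K_k(p,y),\\
\gamma\wedge\mathit{Anc}(z,u)&\rightsquigarrow\mathit{Anc}(p,u),\\
\gamma\wedge\mathit{Done}(u)&\rightsquigarrow\mathit{Perm}(p,u),\\
\gamma\wedge R(\bar u)&\rightsquigarrow R(\bar u).
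\end{aligned}$$

With $\gamma'=\mathit{In}(p)\wedge\mathit{Top}(z)\wedge\mathit{Par}(z,p)$, the action $\mathit{pop}$ has

$$\begin{aligned}
\gamma'&\rightsquigarrow\mathit{Top}(p),\mathit{Done}(z),\\
\gamma'\wedge\mathit{Done}(u)&\rightsquigarrow\mathit{Done}(u),\\
\gamma'\wedge\mathit{Anc}(p,u)\wedge R(u,\bar v)&\rightsquigarrow R(u,\bar v).
\end{aligned}$$

After the first step, $\mathit{In}$ is always a singleton. Its value is chosen freely and is the *input* of the next step. The lemmas below concern these later steps. A push or pop *succeeds* if $\gamma$ or $\gamma'$ has a match. A failure leaves only $\mathit{In}$ nonempty, and then all pushes and pops fail until the next restart.

**Stacks.** A *stack* of depth $d$ is a sequence $s=(z_1,U_1)\cdots(z_d,U_d)$ of values and finite sets such that

$$z_i\notin U_i,\qquad U_{i+1}\cup\{z_{i+1}\}\subseteq U_i,\qquad d-1\le h.$$

The $z_i$ are then distinct, and none belongs to $U_d$. The set $\mathrm{Rec}(s)$ consists of:

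- $\mathit{First}(z_1)$, all $\mathit{Par}(z_{i+1},z_i)$, and all $\mathit{Anc}(z_i,z_l)$ with $l\le i$;
- all $\mathit{Perm}(z_i,u)$ with $u\in U_i$;
- $\mathit{St}_q(z_i)$, $K_1(z_i,z_{c_1+1})$ and $K_2(z_i,z_{c_2+1})$, where $(q,c_1,c_2)$ is the configuration of $M$ after $i-1$ steps.

A state *fits* $s$ if $\mathit{Top}=\{z_d\}$, $\mathit{Done}\subseteq U_d$, and all its records belong to $\mathrm{Rec}(s)$. It *realizes* $s$ if it also contains all of $\mathrm{Rec}(s)$.

**Lemma C.1.** *Let a state fit $s$, with $\mathit{Done}=D$ and input $y$, and put $s'=s\,(y,D)$.*

*(a) If a push succeeds, then $y\in U_d$. If also $y\notin D$, then $s'$ is a stack, and the new state fits $s'$ with $\mathit{Done}=\emptyset$.*

*(b) If the state realizes $s$, $y\in U_d\setminus D$ and $d\le h$, then some push succeeds and the new state realizes $s'$.*

*Proof.* A match of $\gamma$ has $z=z_d$, requires $y\in U_d$, and reads the configuration after $d-1$ steps. Since the $z_i$ are distinct, $\chi$ can hold only if $\delta$ is enabled there. In that case $d\le h$ and $x'=z_{c+1}$, where $c$ is the new counter value. So the added records belong to $\mathrm{Rec}(s')$, which proves (a).

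For (b), take the enabled transition. Its new counter value is at most $d-1$, so the required $x'$ is on the stack. All records of $\mathrm{Rec}(s')$ are then copied or added. ∎

The next lemma also covers pushes that corrupt the simulation.

**Lemma C.2.** *Let a state fit $s$ with $\mathit{Done}=D$. Consider a successful push of $y$, followed by successful pushes and pops, and put $W=D\cup\{y\}$. Until $\mathit{Top}$ is again $\{z_d\}$, we have $\mathit{Top}\cup\mathit{Done}\subseteq W$. At the first such return, the state fits $s$ and $\mathit{Done}\subseteq W$.*

*Proof.* We have $W\subseteq U_d$, so $W$ contains no $z_i$. After the push of $y$ the following hold:

1. $\mathit{Top}$ is a singleton and $\mathit{Top}\cup\mathit{Done}\subseteq W$;
2. every record belongs to $\mathrm{Rec}(s)$ or has its owner in $W$;
3. for $w\in W$, $\mathit{Perm}(w,u)$ implies $u\in W$, and $\mathit{Par}(w,u)$ implies $u\in W\cup\{z_d\}$.

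By 3, a further push has its input in $W$, and it preserves 1–3. A pop has its input in $W\cup\{z_d\}$. If the input is in $W$, the pop preserves 1–3. If the input is $z_d$, the pop keeps only records whose owner $u$ satisfies $\mathit{Anc}(z_d,u)$. By 2, these owners are among the $z_i$, and their records belong to $\mathrm{Rec}(s)$. By 1, the new $\mathit{Done}$ is contained in $W$. ∎

**Lemma C.3.** *Let successful pushes and pops lead from a state that fits $s$, with $\mathit{Done}=\emptyset$, to a state with $\mathit{Top}=\{z_d\}$ and $|\mathit{Done}|\ge m$. Suppose that no pop is executed while $\mathit{Top}=\{z_d\}$. Then $d-1+m\le h$.*

*Proof.* We use induction on $m$, for all stacks at once. The case $m=0$ is part of the definition of a stack.

Let $m\ge1$. By Lemma C.2, all states of the sequence with top $z_d$ fit $s$. Take the first of them with $|\mathit{Done}|\ge m$. Let $D$ be the set $\mathit{Done}$ in the previous one, and let $y$ be the value pushed there. The new $\mathit{Done}$ is contained in $D\cup\{y\}$, and $|D|<m$. Hence $|D|=m-1$, $y\notin D$, and the new $\mathit{Done}$ equals $D\cup\{y\}$.

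By Lemma C.1, the state after this push fits $s'=s\,(y,D)$ with $\mathit{Done}=\emptyset$. Apply Lemma C.2 to $s'$. Until a pop is executed with top $y$, the top stays in $D\cup\{y\}$, and every state with top $y$ fits $s'$. Since the top returns to $z_d$, such a pop occurs. The first one has input $z_d$, the only parent of $y$ in $\mathrm{Rec}(s')$, so it is the returning step.

That step adds only $y$ to $\mathit{Done}$. Just before it, therefore, $\mathit{Done}\supseteq D$. The induction hypothesis for $s'$ gives $d+(m-1)\le h$. ∎

**The halting case.** Call a value *stored* if it occurs in a relation other than $\mathit{In}$. The first step stores only values of the initial instance. Pushes and pops store no new value, since their input must occur in $\mathit{Perm}$ or $\mathit{Par}$. So at most $n$ values are stored until the first restart after step one.

Consider any restart after step one. Let $z$ be its input, and let $U$ be $\mathit{Top}\cup\mathit{Done}$ just before it. Until the next restart, all stored values lie in $U\cup\{z\}$. Let $U'$ be $\mathit{Top}\cup\mathit{Done}$ just before that next restart.

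Suppose $|U'|>|U|$. Then $z\notin U$, $U'=U\cup\{z\}$, and no step in between has failed. The state after the restart realizes the stack $(z,U)$. By Lemma C.2, $\mathit{Done}\subseteq U$ throughout, and all states with top $z$ fit this stack. These states have no $\mathit{Par}$ record, so no pop is executed in them. The last state must have $\mathit{Top}=\{z\}$ and $\mathit{Done}=U$. Lemma C.3 gives $|U|\le h$.

Therefore $|U|\le\max(n,h+1)$ at every such restart. Adding $z$ and the current input gives the claimed bound.

**The non-halting case.** Let $h=\infty$. We claim that from a state realizing $s$ with $\mathit{Done}=\emptyset$, suitable inputs lead to a state realizing $s$ with $\mathit{Done}=V$, for any $V\subseteq U_d$.

Use induction on $|V|$, and write a nonempty $V$ as $D\cup\{y\}$ with $y\notin D$. First obtain $\mathit{Done}=D$. Push $y$, which realizes $s\,(y,D)$ by Lemma C.1(b). Obtain $\mathit{Done}=D$ again, and pop. The result realizes $s$ with $\mathit{Done}=V$.

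From any initial instance, make one step and then restart with an input $z$ outside $U=\mathit{Top}\cup\mathit{Done}$. By the claim we reach $\mathit{Top}\cup\mathit{Done}=U\cup\{z\}$. Repeating this gives arbitrarily large states. ∎

### C.2 Proof of Theorem 5.2

Take a machine as in (F2), without loss of generality with all counters initially zero. Use constants $0,1$ and a service $g$. Counter $j$ is represented by $|R_j\setminus\{0\}|$. An increment is $R_j:=R_j\cup\{g(0)\}$, and a reset is $R_j:=\emptyset$. A decrement consists of four commands:

1. $P:=\{g(0)\}$.
2. $A:=g(P\cap R_j)$ and $B:=\{g(0)\}$.
3. Test $A(1)\wedge B(0)$, and set $R_j:=g(R_j)$, $A:=g(P)$, $B:=\{g(0)\}$.
4. Test $A(0)\wedge B(0)$.

All tests are ground, so each effect has at most one variable.

Let $P=\{p\}$. The first test shows that $p\in R_j$ and that $g(p)\ne g(0)$ in command 2. Hence $p\ne0$. The second test shows that $g(p)=g(0)=0$ in command 3. So a completed decrement starts from a positive counter and lowers it by at least one. An increment raises it by at most one.

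By induction, every completed sequence of transitions is also a run of the machine, and the machine's counters are at least the represented ones. Within a decrement $|R_j|$ does not increase, and $P,A,B$ have at most one element each. So the DCDS is state-bounded if the machine is bounded.

Conversely, each run of the machine can be simulated exactly. Use a new value for each increment. For a decrement, choose $p\in R_j\setminus\{0\}$ in command 1 and answer $g(p)=1$, $g(0)=0$ in command 2. In command 3, send $p$ to $0$ and fix every other value. So the DCDS is unbounded if the machine is. ∎

### C.3 Proof of Theorem 5.3

For a word $w=a_1\cdots a_n$ of actions, the *free run* answers a call $f(\bar v)$ at step $t$ with the formal term $f_t(\bar v)$. As in Lemma B.1, every run on $w$ is an image of the free run. So it suffices to decide whether the sizes of the relations are bounded over free runs.

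A *view* $\tau=(R,P)$ is a relation with a subset of its positions. Let $T$ be the number of views. For a fixed $w$, let $X_t(\tau)$ be the projection of $R$ on $P$ after $t$ steps of the free run.

Consider an effect of $a_t$ with head $R(\bar s)$ and body $R_1(\bar x_1)\wedge\dots\wedge R_k(\bar x_k)$. Its *child views* for $\tau$ are $\tau_i=(R_i,P_i)$, where $P_i$ contains the positions whose variables occur in $\bar s|_P$. Substituting into $\bar s|_P$ and stamping calls with $t$ defines a map

$$X_{t-1}(\tau_1)\times\dots\times X_{t-1}(\tau_k)\longrightarrow X_t(\tau).\tag{1}$$

The map is defined on the whole product because the body is test-free. It is injective because every projected variable occurs in the formal terms $\bar s|_P$. The set $X_t(\tau)$ is the union of the images of these maps.

A *circuit* on $w$ has layers $0,\dots,n$ of gates, each labelled with a view. A gate in layer $0$ names a tuple of $X_0(\tau)$. A gate in layer $t>0$ names an effect of $a_t$ with the right head relation and, for each body atom, a gate of layer $t-1$ with the child view. Gates are evaluated by (1). One gate of layer $n$ is distinguished, and its view and value form the *output*. The *width* is the size of the largest layer. Let $N_m(w)$ be the number of distinct outputs of circuits on $w$ of width at most $m$.

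**Lemma C.4.** *Given $m$, it is decidable whether $N_m$ is bounded.*

*Proof.* Encode a circuit of width at most $m$ by a word with one letter per layer, over a finite alphabet. Letter $t>0$ includes $a_t$. The valid encodings form a regular language.

A finite automaton that reads two circuits on the same $w$ in parallel can maintain all equalities among the constants and the components of the current gate values. Indeed, call a term *old* at layer $t$ if it is a constant or a component from layer $t-1$. Every component at layer $t$ is old or has the form $f_t(\bar v)$ with $\bar v$ old. A term of the second kind differs from every old term. Two such terms are equal exactly when their services and arguments agree. Thus equality of outputs is a synchronous regular relation.

Consequently, the encodings that are lexicographically least among those with the same action word and output form an effectively regular language. Take a deterministic automaton for it. Relabel each transition by its action, using a dummy symbol for layer $0$ and keeping parallel transitions. The number of accepting paths for $w$ is now $N_m(w)$. Apply (F3). ∎

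**Lemma C.5.** *The system is state-unbounded if and only if $N_m$ is unbounded for some $m$.*

*Proof.* The "if" direction follows from $N_m(w)\le\sum_\tau|X_n(\tau)|$.

For the converse, fix $w$. A *node* is a pair $(t,\tau)$ with $X_t(\tau)\neq\emptyset$. For $t>0$, an *option* of the node is an effect as in (1) all of whose children $(t-1,\tau_i)$ are nodes. A node is *rigid* if $|X_t(\tau)|=1$. By injectivity, all children of all options of a rigid node are rigid. A non-rigid node is a *source* if $t=0$ or all children of all its options are rigid.

Define $\ell=0$ on rigid nodes and $\ell=1$ on sources. On other nodes, let $\ell$ be the maximum, over the options, of the sum of $\ell$ over the children, counted once per body atom. Then $\ell\ge1$ on all non-rigid nodes.

*Case 1: some $L$ bounds $\ell$ over all words and nodes.* Each tuple of $X_n(\tau)$ has a derivation tree built from the maps (1). By induction, each layer of the tree contains at most $\ell(n,\tau)$ occurrences of non-rigid nodes. Replace all occurrences of each rigid node by one gate, with a fixed option. This preserves the output and gives width at most $L+T$. So $N_{L+T}$ counts all tuples, and it is unbounded if the system is.

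*Case 2: $\ell$ is unbounded.* Take a node with a large value of $\ell$, and cut $w$ at its time. Form a circuit with one gate per node and the chosen node as output. Use a maximizing option at every non-rigid node that is not a source. The width is at most $T$. The tree unfolding of the output has exactly $\ell$ occurrences of sources, none below another.

Each source has a second value, given by another initial tuple or by another option with rigid children. We can use this value at a single occurrence by copying the path from that occurrence to the output. This adds at most one gate per layer.

In the unfolding, the output is an injective function of the values at the source occurrences, since it is composed of the maps (1). Changing different occurrences therefore gives different outputs. Hence $N_{T+1}(w)\ge\ell$, and $N_{T+1}$ is unbounded. ∎

To decide state-boundedness, proceed through $m=1,2,\dots$. Test whether $m$ bounds all states, by Lemma 3.1(b), and whether $N_m$ is unbounded, by Lemma C.4. By Lemma C.5 one of the tests eventually succeeds, and it gives the correct answer. ∎

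### C.4 Proof of Theorem 5.4

Compute a state bound $b$ for the core. Let $B$ be the number of calls of core services on a set of $b+|C_0|$ values. Let $D$ consist of $C_0$ and $b+B$ further values, called *slots*.

Take all grounded actions of Appendix B.2 for core steps from $J$ to $J'$, where both instances are over $D$ and have at most $b$ values. A slot will name different values at different times, while an earlier value may remain in the payload. We therefore add, for each slot $d$, a unary relation $\mathit{Val}_d$ and a nullary service $\mathit{new}_d$. In each grounded action, put $t_d=x_d$, a new variable, if $d\in\mathrm{adom}(J)$, and $t_d=\mathit{new}_d()$ otherwise. Then:

1. replace each slot $d$ that occurs as a term or call argument in a head by $t_d$, leaving relation names unchanged;
2. add the effect $\mathit{At}_J\rightsquigarrow\mathit{Val}_d(t_d)$ for each slot $d\in\mathrm{adom}(J')$;
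3. add $\mathit{Val}_d(x_d)$ to every body, for each slot $d\in\mathrm{adom}(J)$.

A slot outside $\mathrm{adom}(J)$ occurs only as the result of a core call, so no nested call arises. The resulting system $\mathcal S'$ is test-free. It starts from $I_0$, rewritten and marked.

Let $\nu$ be an injection from $\mathrm{adom}(J)\cup C_0$ to values that fixes $C_0$, and let $I$ be an instance with core projection $\nu(J)$. The corresponding *code* of $I$ consists of:

- the marker $\mathit{At}_J$;
- $\mathit{Val}_d(\nu(d))$ for the slots $d$ of $J$;
- $R_{\bar c}(\bar v)$ for all $R(\nu(\bar c),\bar v)\in I$.

An instance and its code have the same values outside $C_0$.

Apply to this code an action grounded at $J$, and suppose that the calls $\mathit{new}_d()$ return distinct values outside the range of $\nu$. These results extend $\nu$ injectively. By construction, the new instance is a code of a successor of $I$.

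Every successor of a reachable $I$ is obtained in this way. Indeed, the core calls have at most $B$ results outside the range of $\nu$, and at least $B$ slots are available to name them.

Thus every state of $\mathcal S$ has a code reachable in $\mathcal S'$. Conversely, the free runs of $\mathcal S'$ satisfy the condition on $\mathit{new}_d()$, so each of their nonempty states codes a state of $\mathcal S$. Since $\mathcal S'$ is state-bounded exactly when its free runs are, it is state-bounded exactly when $\mathcal S$ is. Apply Theorem 5.3.

A core without services contains only constants, and so is state-bounded. ∎

### C.5 Proof of Theorem 5.5

**Removing guards and parameters.** Split actions so that each guard is conjunctive. For each parameter index $i$, add a unary relation $\mathit{In}_i$, refilled at every step by its own nullary service. Turn parameters $p_i$ into variables. Add the atoms $\mathit{In}_i(p_i)$, the guard and a nullary atom $\mathit{Ok}$ to every original body, eliminating equalities by substitution. Let each action derive $\mathit{Ok}$ from these added atoms.

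An extra action, enabled by a nullary fact present only initially, copies $I_0$, sets $\mathit{Ok}$ and reads the first inputs. After a failed guard, only the inputs ever remain. State-boundedness is unchanged, so we may assume that the system is positive.

**Summaries.** The *type* of a value is the set of unary relations that contain it. A *summary* $G=(G_0,\mathcal T)$ consists of a set of facts over $C_0$, including nullary facts, and a set of types containing $\emptyset$. The summary of an instance consists of its facts over $C_0$ and the types of all non-constant values. An instance *covers* $G$ if it contains $G_0$ and every $T\in\mathcal T$ is contained in the type of some non-constant value.

Let $I_G$ consist of $G_0$ and one non-constant value $v_T$ of each type $T\in\mathcal T$. Apply an action $a$ to $I_G$, leaving the calls unevaluated. In the result, let $H_0$ be the facts over $C_0$, let $\mathrm{next}(T)$ be the type of $v_T$, and let $\mathrm{in}(f)$ be the type of $f()$. Note that $\mathrm{next}(\emptyset)=\emptyset$.

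Bodies are preserved by homomorphisms that fix $C_0$. This gives two properties of the result of applying $a$ to an instance $I$, before calls are evaluated.

- **(P1)** If $I$ covers $G$, the result contains $H_0$ and gives $f()$ at least the type $\mathrm{in}(f)$. A non-constant value $v$ whose type contains $T\in\mathcal T$ gets at least the type $\mathrm{next}(T)$. To see this, map $I_G$ to $I$ with $v_T\mapsto v$.
- **(P2)** If $G$ is the summary of $I$ and $T$ is the type of $v$, these inclusions are equalities. To see this, map each non-constant value of $I$ to the representative of its type.

**Networks.** A *letter* is a tuple $(G,a,\lambda,G')$. Here $\lambda$ partitions the services into blocks and labels each block with a constant or with a type in $\mathcal T$. The letter has the following arcs:

- for each $T\in\mathcal T$, an arc from $T$ to $\mathrm{next}(T)$ of infinite capacity;
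- for each block $F$ labelled with a type $T$, an arc from $T$ to $\mathrm{next}(T)\cup\bigcup_{f\in F}\mathrm{in}(f)$ of capacity one.

We require every type of $G'$ to be the target of an arc, and discard arcs whose target is not a type of $G'$. We also require every fact of $G'$ to belong to $H_0$ or to have the form $R(c)$, with $R\in\mathrm{in}(f)$ for some $f$ in a block labelled $c$. There are finitely many letters, and they are computable.

A *scenario* is a sequence of letters that starts at the summary of $I_0$ and in which adjacent summaries agree. It defines a layered network. Its *flow* is the maximum flow from $\emptyset$ in the first layer to the nonempty types in the last layer. This is finite, since every such path uses an arc of capacity one.

**Claim.** *Some state has at least $N$ non-constant values if and only if some scenario has flow at least $N$.*

Given a run, take the summaries of its states. At each step, group the services by their result. Label a block with that result if it is a constant, and with its current type otherwise. By (P2) this is a scenario. Each non-constant value of the last state traces a path that starts at $\emptyset$. The arc of a block is used only by the value returned for that block. So the paths respect the capacities.

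Conversely, by integrality of flows, take $N$ paths that respect the capacities, and distinct non-constant values $v_1,\dots,v_N$. We build a run that covers the successive summaries, and in which the type of $v_i$ contains the current type on path $i$.

A block labelled with a constant returns that constant. A block labelled with a type $T$ returns $v_i$ if path $i$ uses its arc; at most one path does. Otherwise it returns any non-constant value whose type contains $T$. By (P1), the next state contains the facts of $G'$, every arc target is contained in the type of some non-constant value, and every $v_i$ follows its path. At the end all $v_i$ have nonempty types. This proves the claim.

**Cuts.** By the max-flow min-cut theorem, the flow is the least cost of a sequence $Z_0,\dots,Z_n$ of subsets of the layers such that:

- $\emptyset\in Z_0$ and $Z_n\subseteq\{\emptyset\}$;
- no arc of infinite capacity goes from $Z_{t-1}$ to a type outside $Z_t$.

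The cost is the total number of arcs of capacity one that go from some $Z_{t-1}$ to a type outside $Z_t$. An automaton with states $(G,Z)$ can check the scenario, guess this sequence and pay its cost. It accepts every scenario, using $Z_t=\{\emptyset\}$. Its least cost is the flow, so (F4) and the claim decide state-boundedness. ∎

### C.6 Proof of Theorem 5.6

For a system in $\mathcal N(1,0)$ with nondeterministic services, apply Theorem 5.5 to its core. If the core is unbounded, so is the system, by Lemma 3.1(a). Otherwise apply Theorem 5.4.

Passing to the core never increases an arity. Hence Theorem 5.1 and (F1) give undecidability for $r\ge2$, and Theorem 5.2 gives it for $r\ge1$ and $s\ge1$.

For deterministic services, Theorem 4.2 covers $s=0$ and Theorem 4.1 covers $s\ge1$. All three reductions produce positive systems. ∎
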